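# Multipliers of the scaled safeguarded augmented Lagrangian method at feasible and infeasible limit points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Haeser, and Martínez showed that the multiplier estimates of the safeguarded augmented Lagrangian method with a scaled stopping criterion stay bounded on subsequences converging to a feasible point that satisfies CPLD. For smooth problems and feasible limits, the weakest constraint qualification that bounds augmented Lagrangian multipliers is now known. In this work we remove the feasibility and smoothness hypotheses. At an infeasible limit the estimates must diverge, so we subtract from them the penalty parameter times the limiting constraint violation. We assume locally Lipschitz data, the normal cone form of the criterion and, at infeasible limits only, tolerances of the order of the inverse penalty parameter. We give a necessary and sufficient condition for the corrected estimates to be bounded in every run. It always holds for piecewise affine constraints. For constraints definable in an o-minimal structure and almost every right-hand side, it holds at all points, with no constraint qualification, and the mean of its constant over a cube of right-hand sides of side $\delta$ is $O(1/\delta)$. In this generic setting we also compute the estimates up to $o(1)$, provided that the objective is smooth, the penalty parameter diverges, and the tolerances decrease faster than its inverse.

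**Key words:** Nonlinear optimization, augmented Lagrangian methods, scaled stopping criteria, bounded multipliers, infeasible problems, o-minimal structures.

## 1 Introduction

This paper is concerned with the problem

$$\underset{x\in\mathbb R^n}{\text{Minimize}}\ f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le 0,\ \text{and } x\in\Omega=[\ell,u], \tag{1}$$

where $\ell<u$ and $f\colon\mathbb R^n\to\mathbb R$, $h\colon\mathbb R^n\to\mathbb R^m$, and $g\colon\mathbb R^n\to\mathbb R^p$ are locally Lipschitz. We write $c=(h,g)$ and $q=m+p$. The constraint violation is $r(x)=(h(x),g(x)_+)$ and the infeasibility measure is $\Phi=\frac12\|r\|^2$.

At iteration $k$, a safeguarded augmented Lagrangian method such as Algencan [1] holds a penalty parameter $\rho_k$ and a vector $\bar y^k=(\bar\lambda^k,\bar\mu^k)$ in a fixed bounded set. It computes $x^k\in\Omega$ and the multiplier estimate

$$y^{k+1}=\big(\bar\lambda^k+\rho_kh(x^k),\ (\bar\mu^k+\rho_kg(x^k))_+\big). \tag{2}$$

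For $C^1$ data, Birgin, Haeser, and Martínez [7] proposed to accept $x^k$ when

$$\Big\|P_\Omega\Big(x^k-\frac{\nabla f(x^k)+\nabla c(x^k)y^{k+1}}{s_k}\Big)-x^k\Big\|\le\varepsilon_k,\qquad s_k=\max\{1,\|y^{k+1}\|_\infty\}, \tag{3}$$

where $\varepsilon_k\to0$. Their analysis is carried out with the normal cone form of this test,

$$\|\nabla f(x^k)+\nabla c(x^k)y^{k+1}+\nu^k\|\le\varepsilon_ks_k\quad\text{for some }\nu^k\in N_\Omega(x^k). \tag{4}$$

We also work with (4). The two forms are not interchangeable, and we return to (3) in Remark 2.1 and Section 4.2. The main result of [7], its Theorem 2.1, says that $\{y^{k+1}\}$ is bounded on every subsequence along which $x^k$ tends to a feasible point satisfying the Constant Positive Linear Dependence (CPLD) condition.

The constraint qualification in results of this type has been weakened as far as possible. Boundedness holds under quasinormality [2] and relaxed quasinormality [4]. For constraints with locally Lipschitz gradients, Andreani, Haeser, Prado, and Secchin [3] proved that the local error bound is the weakest condition that guarantees it, and that this bound is equivalent to a Polyak–Łojasiewicz inequality for $\Phi$. Kanzow and Krüger [17] obtained boundedness under that inequality with a locally Lipschitz term in the objective.

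All these theorems assume smooth constraints and a feasible limit point, although the method cannot guarantee feasibility. Infeasible limits have been studied from the primal side in [8] and, for convex problems without safeguards, in [6, 11, 13]. We are not aware of a counterpart of the boundedness theorems for infeasible limits of degenerate nonconvex problems.

If $x^k\to\bar x$ and $\bar x$ is infeasible, then $y^{k+1}/\rho_k\to r(\bar x)\ne0$. The natural object is therefore the *corrected multiplier*

$$z^k=y^{k+1}-\rho_k\,r(\bar x), \tag{5}$$

which equals $y^{k+1}$ when $\bar x$ is feasible. Its boundedness is equivalent to the rate $r(x^k)-r(\bar x)=O(1/\rho_k)$. We consider runs in which $\rho_k\varepsilon_k\|r(\bar x)\|$ is bounded. This is no restriction at feasible limits and cannot be dispensed with at infeasible ones.

In Section 2, we characterize the points $\bar x$ at which (5) is bounded for all such runs. This contains the theorem of [7], and it reduces to the known condition for smooth constraints at feasible points. In Section 3, which holds the main results, the constraints are definable (for instance, semialgebraic) and no constraint qualification is assumed. For almost every right-hand side, we prove that (5) is bounded at all limit points. We also bound the mean value of the constant involved and, for smooth $f$, $\rho_k\to\infty$, and $\rho_k\varepsilon_k\|r(\bar x)\|\to0$, we determine (5) up to $o(1)$.

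Generic regularity of *feasible* points is well known [10, 16]. But those results may be vacuous for degenerate systems: if an equation is repeated, then almost every right-hand side leaves no feasible point at all. Section 4 examines the hypotheses through examples, and Section 5 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and the induced one for linear maps. The columns of $\nabla c$ are the constraint gradients. The projection onto $\Omega$ is $P_\Omega$, the normal cone is $N_\Omega$, and $\partial$ is the Clarke subdifferential [12]. We set $C=\{0\}^m\times\mathbb R^p_-$ and denote by $\Pi$ the projection onto $\mathbb R^m\times\mathbb R^p_+$. Thus $r=\Pi\circ c$, $y^{k+1}=\Pi(\bar y^k+\rho_kc(x^k))$, and $w-\Pi(w)$ is the point of $C$ nearest to $w$.

## 2 The scaled algorithm at arbitrary limit points

Let $\mathcal J(x)$ be the set of $n\times q$ matrices whose $i$-th column belongs to $\partial c_i(x)$. The following algorithm is that of [7], with subgradients allowed in (4).

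**Algorithm 2.1:** Let $\mathcal B=[\lambda_{\min},\lambda_{\max}]^m\times[0,\mu_{\max}]^p$, $\bar y^1\in\mathcal B$, $\rho_1>0$, $\gamma>1$, $\tau\in(0,1)$, and $\varepsilon_k\to0^+$ be given. Set $k\leftarrow1$.

**Step 1.** Find $x^k\in\Omega$, $v^k\in\partial f(x^k)$, $J_k\in\mathcal J(x^k)$, and $\nu^k\in N_\Omega(x^k)$ such that, with $y^{k+1}$ given by (2), the vector $e^k=v^k+J_ky^{k+1}+\nu^k$ satisfies

$$\|e^k\|\le\varepsilon_k\max\{1,\|y^{k+1}\|_\infty\}. \tag{6}$$

**Step 2.** Let $R_k=\max\{\|h(x^k)\|_\infty,\|\min\{-g(x^k),\bar\mu^k/\rho_k\}\|_\infty\}$. If $k=1$ or $R_k\le\tau R_{k-1}$, set $\rho_{k+1}=\rho_k$. Otherwise, set $\rho_{k+1}=\gamma\rho_k$.

**Step 3.** Choose $\bar y^{k+1}\in\mathcal B$, set $k\leftarrow k+1$, and go to Step 1.

If $\{\rho_k\}$ is bounded, then $\|r(x^k)\|_\infty\le R_k\to0$. Hence $\rho_k\to\infty$ whenever there is an infeasible limit point.

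For $x\in\Omega$, define

$$D(x)=\{Jr(x)+\nu\mid J\in\mathcal J(x),\ \nu\in N_\Omega(x)\},\qquad\sigma(x)=\min\{\|G\|\mid G\in D(x)\}.$$

The function $\sigma$ is lower semicontinuous, because $\mathcal J$ is locally bounded and $\mathcal J$ and $N_\Omega$ have closed graphs. We call $x$ *stationary* if $\sigma(x)=0$. By Clarke's chain rule and optimality condition [12], every local minimizer of $\Phi$ on $\Omega$ is stationary.

**Definition 2.1** *For $\bar x\in\Omega$, let $\kappa(\bar x)\in[0,\infty]$ be the infimum of the numbers $\kappa>0$ such that*

$$\|r(x)-r(\bar x)\|\le\kappa\,\sigma(x)\quad\text{for all }x\in\Omega\text{ near }\bar x. \tag{7}$$

*The residual error bound (REB) holds at $\bar x$ if $\kappa(\bar x)<\infty$.*

If $\bar x$ is not stationary, then $\kappa(\bar x)=0$. If $\bar x$ is feasible and $c$ is smooth, then (7) is the Polyak–Łojasiewicz inequality of [3, 17], relative to the box. Note that (7) bounds a difference of residuals, and not the distance to the stationary set.

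Throughout, $Y$, $L_f$, and $L_c$ are upper bounds for the norms of the elements of $\mathcal B$, $\partial f(x)$, and $\mathcal J(x)$, $x\in\Omega$, respectively. The proof of part (a) below adapts the estimate used at feasible points in [3, 17]. A smooth feasible counterpart of part (b) appears in [3].

**Theorem 2.1** *Let $\bar x\in\Omega$ and $\bar r=r(\bar x)$.*

*(a) Assume that REB holds at $\bar x$. If Algorithm 2.1 generates $x^k\overset{k\in K}{\to}\bar x$ and $\omega=\limsup_{k\in K}\rho_k\varepsilon_k\|\bar r\|<\infty$, then*

$$\limsup_{k\in K}\|y^{k+1}-\rho_k\bar r\|\le Y+\kappa(\bar x)\,(L_f+L_cY+\omega). \tag{8}$$

*(b) Assume that REB fails at $\bar x$ and $0\in\mathcal B$. Then, for $f\equiv0$ and any $\rho_1$, $\gamma$, and $\tau$, there are tolerances and a run of Algorithm 2.1 such that $x^k\to\bar x$, $e^k\to0$, $\rho_k\varepsilon_k\|\bar r\|\to0$, and $\{y^{k+1}-\rho_k\bar r\}$ is unbounded.*

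*Proof:* (a) Since $\Pi$ is non-expansive and positively homogeneous, (2) and (6) give

$$\|y^{k+1}-\rho_kr(x^k)\|\le Y,\qquad\|v^k+J_ky^{k+1}+\nu^k\|\le\varepsilon_k(1+\|y^{k+1}\|). \tag{9}$$

As $J_kr(x^k)+\nu^k/\rho_k\in D(x^k)$, it follows that

$$\rho_k\sigma(x^k)\le L_f+L_cY+\varepsilon_k(1+\|y^{k+1}\|). \tag{10}$$

Let $\kappa>\kappa(\bar x)$. For large $k\in K$, we obtain from (7), (9), and (10) that

$$\|z^k\|\le Y+\rho_k\|r(x^k)-\bar r\|\le Y+\kappa\big(L_f+L_cY+\varepsilon_k+\rho_k\varepsilon_k\|\bar r\|\big)+\kappa\varepsilon_k\|z^k\|.$$

Move the last term to the left, let $k\to\infty$ in $K$, and let $\kappa\downarrow\kappa(\bar x)$.

(b) There are points $w^j\to\bar x$ in $\Omega$ with $d_j=\|r(w^j)-\bar r\|>j^2\sigma(w^j)$. In particular, $\sigma(\bar x)=0$. The numbers $T_j=j/d_j$ satisfy

$$T_j\to\infty,\qquad T_jd_j\to\infty,\qquad T_j\sigma(w^j)\to0.$$

Passing to a subsequence of the pairs $(w^j,T_j)$, we may assume that $T_1\ge\rho_1$, $T_{j+1}\ge\gamma^2T_j$, and $\|r(w^j)\|_\infty>\tau\|\bar r\|_\infty$ for all $j$.

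Take $\bar y^k=0$, so that $y^{k+1}=\rho_kr(x^k)$ and $R_k=\|r(x^k)\|_\infty$. For odd $k$, let $x^k=\bar x$. For even $k$, let $x^k=w^{j(k)}$, where $j(k)=\min\{j\mid T_j\ge\rho_k\}$. The test in Step 2 fails at each even $k$, and so $\gamma\rho_k\le\rho_{k+2}\le\gamma^2\rho_k$ for these $k$. Hence $j(k)\to\infty$ and $x^k\to\bar x$.

Choose $J_k$ and $\nu^k$ so that $\|e^k\|=\rho_k\sigma(x^k)$. This number is zero for odd $k$ and at most $T_{j(k)}\sigma(w^{j(k)})$ for even $k$, so $e^k\to0$. Thus (6) holds with $\varepsilon_k=(\|e^k\|+1/k)/s_k\to0$. If $\bar r\ne0$, then $s_k\ge\rho_k\|r(x^k)\|_\infty$ shows that $\rho_k\varepsilon_k\to0$.

Finally, given $j\ge2$, let $k$ be the largest even index with $\rho_k\le T_j$. Then $\rho_k>T_j/\gamma^2\ge T_{j-1}$. So $j(k)=j$ and $\|z^k\|=\rho_kd_j\ge T_jd_j/\gamma^2$, which tends to infinity with $j$. □

**Remark 2.1** Suppose that the data are $C^1$ and only the projected test (3) is enforced. Let $\hat x^k$ be the projection appearing in (3). Then

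$$\hat\nu^k=s_k(x^k-\hat x^k)-\nabla f(x^k)-\nabla c(x^k)y^{k+1}\in N_\Omega(\hat x^k).$$

With $\hat\varepsilon_k=\varepsilon_k+\|\nabla c(\hat x^k)-\nabla c(x^k)\|\to0$, we have

$$\|y^{k+1}-\rho_kr(\hat x^k)\|\le Y+L_c\rho_k\varepsilon_k,\qquad\|\nabla f(x^k)+\nabla c(\hat x^k)y^{k+1}+\hat\nu^k\|\le\hat\varepsilon_k(1+\|y^{k+1}\|).$$

These inequalities can replace (9) in the proof of (a). So REB also bounds $\{z^k\}_{k\in K}$ under (3), provided that $\{\rho_k\varepsilon_k\}_{k\in K}$ is bounded and either $\bar x$ is feasible or $\nabla c$ is locally Lipschitz.

Next we relate REB to the usual error bound, imposed on the constraints shifted by $\bar r$. Case (i) is known for locally Lipschitz gradients [3].

**Proposition 2.1** *Let $\bar x$ be a local minimizer of $\Phi$ on $\Omega$, $\bar r=r(\bar x)$, and $S=\{x\in\Omega\mid c(x)-\bar r\in C\}$. Assume that, for some $\beta>0$,*

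$$\operatorname{dist}(x,S)\le\beta\operatorname{dist}(c(x)-\bar r,C)\quad\text{for all }x\in\Omega\text{ near }\bar x. \tag{11}$$

*Then REB holds at $\bar x$ in each of the following cases:*

*(i) $c$ is $C^1$ and $\bar x$ is feasible;*

*(ii) $\nabla c$ is $L$-Lipschitz near $\bar x$ and $L\beta^2\|\bar r\|<1$;*

*(iii) $h$ is affine and the components of $g$ are convex.*

*Proof:* Let $x\in\Omega$ be near $\bar x$, let $x'$ be a point of $S$ nearest to $x$, and put $\Delta=\|r(x)-\bar r\|$. We may assume $\Delta>0$. Since $c(x)-r(x)\in C$, (11) gives $\|x-x'\|\le\beta\Delta$.

We have $c(x')-\bar r\in C$ and, by local minimality, $\|r(x')\|\ge\|\bar r\|$. Uniqueness of the projection onto $C$ yields $r(x')=\bar r$. So $x'$ is a local minimizer too, and $J'\bar r+\nu'=0$ for some $J'\in\mathcal J(x')$ and $\nu'\in N_\Omega(x')$.

Let $G=Jr(x)+\nu\in D(x)$. As $N_\Omega$ is monotone and $\Pi$ is firmly non-expansive,

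$$\beta\Delta\|G\|\ge\langle Jr(x)-J'\bar r,x-x'\rangle=\langle r(x)-\bar r,c(x)-c(x')\rangle-E\ge\Delta^2-E,$$

where

$$E=\langle r(x),c(x)-c(x')-J^T(x-x')\rangle+\langle\bar r,c(x')-c(x)-J'^T(x'-x)\rangle.$$

In case (i), $E=\Delta\,o(\|x-x'\|)=o(\Delta^2)$ as $x\to\bar x$. In case (ii),

$$E\le\tfrac L2(\|r(x)\|+\|\bar r\|)\|x-x'\|^2\le(L\beta^2\|\bar r\|+o(1))\Delta^2.$$

In case (iii), $E\le0$ by the subgradient inequality. Dividing by $\Delta$ gives (7) in all cases. □

For $C^1$ constraints, CPLD implies quasinormality [5], which implies the local error bound [19]. Therefore Theorem 2.1(a) and case (i) contain [7, Thm. 2.1].

Our last result in this section needs no qualification and covers, for instance, constraints given by ReLU networks.

**Proposition 2.2** *If $c$ is continuous and piecewise affine with finitely many pieces, then REB holds at every point of $\Omega$.*

*Proof:* Take a finite hyperplane arrangement, including the hyperplanes that bound $\Omega$, such that on each of its relatively open faces every $c_i$ is affine and has constant sign. It suffices to prove (7) on each face $P\subseteq\Omega$ whose closure contains $\bar x$. Let $T$ be the subspace parallel to $P$ and let $B\colon T\to\mathbb R^q$ be the linear part of $r|_P$.

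Let $x\in P$. The set $\partial c_i(x)$ is the convex hull of gradients of affine pieces that agree with $c_i$ on $P$, and $N_\Omega(x)\perp T$. Hence $\langle G,d\rangle=\langle r(x),Bd\rangle$ for all $G\in D(x)$ and $d\in T$. Thus $\sigma(x)\ge\|B^Tr(x)\|$.

If $B^Tr(\bar x)\ne0$, then $\sigma$ is bounded away from zero on $P$ near $\bar x$, and (7) holds there. Otherwise, $\sigma(x)\ge\|B^T(r(x)-r(\bar x))\|$. Since $r(x)-r(\bar x)=B(x-\bar x)$ and $B^T$ is injective on the range of $B$, (7) follows. □

## 3 Definable constraints without constraint qualifications

In this section, "definable" refers to a fixed o-minimal structure on the real field. Examples are semialgebraic functions and functions built from them with exponentials and logarithms. The objective need not be definable.

We use the standard properties of such structures [15]: the monotonicity theorem, definable choice, curve selection, smooth cell decomposition, dimension, and uniform finiteness in definable families. Here "smooth" means $C^{n+2}$. A definable set of measure zero has lower dimension than the ambient space, and we call it *negligible*. We also need two specific facts.

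**(F1)** If a definable set in $\mathbb R^2$ contains a segment $\{t\}\times(0,s(t))$, $s(t)>0$, for each $t$ in an open interval, then it contains an open rectangle $I\times(0,s_0)$. The rectangle can be chosen so that a given definable map on the set is smooth on it. This follows from a cell decomposition compatible with the set, the map, and the axis $s=0$.

**(F2)** If $\varphi$ is definable and locally Lipschitz and $x(t)$ is a definable curve, then, for all but finitely many $t$, $(\varphi\circ x)'(t)=\langle v,x'(t)\rangle$ for every $v\in\partial\varphi(x(t))$. See [9] and [14, Thm. 5.8].

Let $c$ and $\theta\colon\mathbb R^n\to\mathbb R^d$ be definable and locally Lipschitz. We consider the constraints

$$c_A(x)=c(x)-A\theta(x),\qquad A\in\mathbb R^{q\times d}. \tag{12}$$

The choice $d=1$, $\theta\equiv1$ gives a right-hand side, and we then write $b$ for $A$. The symbols $r_A$, $\Phi_A$, $D_A$, $\sigma_A$, and $\kappa_A$ refer to $c_A$. These objects are given by first-order formulas, so they are jointly definable in $(A,x)$. The space of parameters carries the Frobenius inner product.

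Along a definable curve $(A(t),x(t))$ with $x(t)\in\Omega$, for all but finitely many $t$,

$$\frac{d}{dt}\Phi_A(x)=-\langle r_A(x)\theta(x)^T,A'\rangle+\langle G,x'\rangle\quad\text{for every }G\in D_A(x). \tag{13}$$

Indeed, $\frac12\|\Pi(\cdot)\|^2$ is $C^1$ with gradient $\Pi$, we have $\partial(c_A)_i\subseteq\partial c_i-\sum_jA_{ij}\partial\theta_j$, and (F2) applies to each $c_i$ and $\theta_j$. Moreover, $x'\perp N_\Omega(x)$ wherever the two-sided derivative exists.

The first lemma is a form of Thom's $(a_f)$ condition, whose validity for definable functions is known [18]. We prove the version we need, for set-valued gradients, by the usual wing argument.

**Lemma 3.1** *Let $\psi$ be a continuous definable function on a definable subset $\mathcal X$ of a Euclidean space $\mathbb E$. Let $W\subseteq\mathcal X\times\mathbb E$ be definable and such that $(\psi\circ w)'=\langle\xi,w'\rangle$, with finitely many exceptions, along each definable curve $(w(t),\xi(t))$ in $W$. Put*

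$$\widehat W=\{(w,\alpha\xi)\mid(w,\xi)\in W,\ \alpha>0\},\qquad\Lambda=\{(w,\zeta)\in\operatorname{cl}\widehat W\mid w\in\mathcal X,\ \psi(w)=0\}.$$

*Then each definable set $Z\subseteq\psi^{-1}(0)$ is a finite union of smooth definable manifolds $M$ such that $\zeta\perp T_wM$ whenever $w\in M$ and $(w,\zeta)\in\Lambda$.*

*Proof:* We first show that no $C^1$ definable curve $(w(t),\zeta(t))$ in $\Lambda$ has $\langle\zeta,w'\rangle\ne0$ throughout an open interval $I$. Suppose that one does. For $\eta\in\{-1,0,1\}$ and $s>0$, let $\pi_\eta(t,s)$ be the minimum of $1$ and the distance from $(w(t),\zeta(t))$ to

$$\{(w,\zeta)\in\widehat W\mid\psi(w)=\eta s\}.$$

By the definition of $\Lambda$ and the continuity of $\psi$, for each $t$ there is an $\eta$ with $\liminf_{s\downarrow0}\pi_\eta(t,s)=0$. By the monotonicity theorem, this lower limit is a limit. Shrinking $I$, we may take $\eta$ independent of $t$.

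Wherever $\pi_\eta(t,s)<1$, choose definably a point $(w(t,s),\zeta(t,s))$ of the set above within distance $\pi_\eta(t,s)+s$ of $(w(t),\zeta(t))$. For each $t$, it tends to $(w(t),\zeta(t))$ as $s\downarrow0$. By (F1), after shrinking $I$, this map is smooth on some $I\times(0,s_0)$. Since $\psi(w(t,s))=\eta s$ does not depend on $t$, the hypothesis on $W$, with a definable choice of the factor $\alpha$, and continuity give

$$\langle\zeta(t,s),\partial_tw(t,s)\rangle=0\quad\text{on }I\times(0,s_0). \tag{14}$$

For each coordinate $i$, $\partial_tw_i(t,s)$ has a limit in $[-\infty,\infty]$ as $s\downarrow0$. Suppose that it exceeds $w_i'(t)$ for infinitely many $t$. Then, for some $a>0$, it exceeds $w_i'(t)+a$ on an interval. By (F1), $\partial_tw_i(t,s)>w_i'(t)+a$ on a rectangle. Integrating between two points $t_1<t_2$ and letting $s\downarrow0$ gives $0\ge a(t_2-t_1)$, which is absurd. The opposite inequality is excluded in the same way. So $\partial_tw(t,s)\to w'(t)$ for all but finitely many $t$. Then (14) yields $\langle\zeta(t),w'(t)\rangle=0$, a contradiction.

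We now argue by induction on $\dim Z$, the case of dimension zero being trivial. Split $Z$ into smooth cells. For a cell $M$, let $M^\times$ be the set of $w\in M$ for which some $\zeta$ with $(w,\zeta)\in\Lambda$ is not orthogonal to $T_wM$.

Suppose that $\dim M^\times=\dim M$. Then such a vector $\zeta(w)$ can be chosen definably and smoothly on a nonempty open subset of $M$. Take a smooth definable curve $w(t)$ in that subset with $\langle\zeta(w(0)),w'(0)\rangle\ne0$. This contradicts the first part of the proof. Hence $\dim M^\times<\dim M$. We keep the manifold $M\setminus\operatorname{cl}M^\times$ and apply the induction hypothesis to $M\cap\operatorname{cl}M^\times$. □

By (13), the residual is essentially the derivative of the infeasibility measure with respect to the parameter. The next lemma uses this to show that, generically, the residual is an asymptotically affine function of $G\in D_A(x)$, however degenerate the stationary point may be.

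**Lemma 3.2** *There is a negligible set $\mathcal E\subset\mathbb R^{q\times d}$ with the following property. If $\bar A\notin\mathcal E$ and $\sigma_{\bar A}(\bar x)=0$, then there is a $C^1$ map $\chi$ into $\Omega$, defined near $\bar A$, such that $\chi(\bar A)=\bar x$, $\sigma_A(\chi(A))=0$, the function $V(A)=\Phi_A(\chi(A))$ is $C^2$, and*

$$r_A(x)\theta(x)^T=-\nabla V(A)+\chi'(\bar A)^*G+o(\|G\|) \tag{15}$$

*as $(A,x)\to(\bar A,\bar x)$ with $x\in\Omega$, uniformly in $G\in D_A(x)$. Here $^*$ denotes the adjoint, and $(A,x)=(\bar A,\bar x)$ is allowed.*

*Moreover, if a definable map $\chi\colon\mathbb R^{q\times d}\to\Omega$ with $\sigma_A(\chi(A))\equiv0$ is prescribed, then, for almost every $\bar A$, these conclusions hold with this map at $\bar x=\chi(\bar A)$.*

*Proof:* Let $\Sigma=\{(A,x)\mid x\in\Omega,\ \sigma_A(x)=0\}$. For fixed $A$, the function $\Phi_A$ takes finitely many values at stationary points. Otherwise there would be a definable curve of stationary points with $\Phi_A(x(t))=t$, contradicting (13) with $G=0$. By cell decomposition, outside a negligible set of parameters, the set $\{(A,\Phi_A(x))\mid(A,x)\in\Sigma\}$ is a finite union of graphs of smooth definable functions $V\colon U\to\mathbb R$ with $U$ open.

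For each such $V$, let $\psi(A,x)=\Phi_A(x)-V(A)$ on $\mathcal X=U\times\Omega$. Let $W$ consist of the pairs $((A,x),\xi)$ with

$$\xi=(\xi_1,\xi_2)=\big(-r_A(x)\theta(x)^T-\nabla V(A),\ G\big),\qquad G\in D_A(x).$$

By (13), Lemma 3.1 applies to $Z=\Sigma\cap\psi^{-1}(0)$. Altogether we obtain finitely many manifolds $M$. Let $\mathcal E$ consist of the parameters already discarded and the critical values of the projections $M\ni(A,x)\mapsto A$. It is negligible by Sard's theorem.

Let $\bar A\notin\mathcal E$ and $(\bar A,\bar x)\in\Sigma$. This point lies in some $M$, whose projection is a submersion there. Let $A\mapsto(A,\chi(A))$ be any local $C^1$ section of $M$ through it, and put $X=\chi'(\bar A)$. Since $M\subseteq Z$, we have $\sigma_A(\chi(A))=0$ and $\Phi_A(\chi(A))=V(A)$.

All vectors $(H,XH)$ are tangent to $M$ at $(\bar A,\bar x)$. Hence $\zeta_1+X^*\zeta_2=0$ whenever $((\bar A,\bar x),\zeta)\in\Lambda$. It follows that

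$$\xi_1+X^*\xi_2=o(\|\xi\|)\quad\text{for }((A,x),\xi)\in W,\ (A,x)\to(\bar A,\bar x),$$

for otherwise a limit of unit vectors $\xi/\|\xi\|$ would violate the preceding equality. In particular $\|\xi_1\|\le\|X\|\|\xi_2\|+o(\|\xi_1\|+\|\xi_2\|)$, so $\|\xi\|=O(\|\xi_2\|)$. This proves (15).

For a prescribed $\chi$, the finitely many definable sets $\{A\mid(A,\chi(A))\in M\}$ cover the complement of $\mathcal E$. Almost every $\bar A$ is interior to one of them and has a neighborhood on which $\chi$ is $C^1$. Then $\chi$ defines a local section, and the argument above applies. □

**Theorem 3.1** *Let $c$ and $\theta$ be definable and locally Lipschitz, and let $A\notin\mathcal E$. Then $c_A$ satisfies REB at every $\bar x\in\Omega$ with $\theta(\bar x)\ne0$.*

*In particular, for all $b$ outside a negligible set that depends only on $c$ and $\Omega$, the following holds for the constraints $c(x)-b\in C$. For every locally Lipschitz $f$, every run of Algorithm 2.1, and every subsequence $x^k\overset{k\in K}{\to}\bar x$ on which $\rho_k\varepsilon_k\|r_b(\bar x)\|$ is bounded, the sequence $\{y^{k+1}-\rho_kr_b(\bar x)\}_{k\in K}$ is bounded.*

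*Proof:* We fix $A$, drop it from the notation, and may assume $\sigma(\bar x)=0$. Write $\bar r=r(\bar x)$ and $\bar\theta=\theta(\bar x)$. Taking $x=\bar x$ and $G=0$ in (15) gives

$$\bar r\,\bar\theta^T=-\nabla V(A). \tag{16}$$

Taking $G$ of least norm in (15), we then get

$$\|r(x)\theta(x)^T-\bar r\,\bar\theta^T\|\le(\|\chi'(A)\|+o(1))\,\sigma(x)\quad\text{as }x\to\bar x. \tag{17}$$

Apply the matrix on the left to $\bar\theta/\|\bar\theta\|^2$. We obtain $\|\alpha(x)r(x)-\bar r\|\le\kappa_1\sigma(x)$ near $\bar x$, where $\kappa_1$ is a constant and $\alpha(x)=\langle\theta(x),\bar\theta\rangle/\|\bar\theta\|^2\to1$. This proves REB if $\bar r=0$.

Let $\bar r\ne0$. We claim that $|\Phi(x)-\Phi(\bar x)|\le\sigma(x)$ near $\bar x$. If not, curve selection gives a definable curve $x(t)\to\bar x$, as $t\downarrow0$, on which $\varphi(t)=\Phi(x(t))-\Phi(\bar x)$ satisfies $|\varphi(t)|>\sigma(x(t))$. By (13), $|\varphi'|\le|\varphi|\,\|x'\|$ for small $t$. The curve has finite length near $t=0$, since its components are bounded and monotone there. So $\log|\varphi|$ stays bounded, contradicting $\varphi(t)\to0$.

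The claim gives $\big|\|r(x)\|-\|\bar r\|\big|\le2\sigma(x)/\|\bar r\|$. Therefore

$$\|\alpha(x)r(x)-r(x)\|=\big|\|\alpha(x)r(x)\|-\|r(x)\|\big|\le(\kappa_1+2/\|\bar r\|)\,\sigma(x),$$

and (7) holds with $\kappa=2\kappa_1+2/\|\bar r\|$. The second assertion follows from $\theta\equiv1$ and Theorem 2.1(a). □

A change of right-hand side alters the problem. Other choices of $\theta$ remove the feasibility hypothesis of [7] while keeping the feasible set.

**Corollary 3.1** *Let $f$ and $c$ be $C^1$, with $c$ definable. For $b\in\mathbb R^q$ with $\|b\|\max_\Omega\|r\|<2$, replace $c$ by $c-b\,\Phi$ in (1). The feasible set, the KKT points, and their Lagrange multipliers do not change. For almost every such $b$, the new constraints satisfy REB at all infeasible points of $\Omega$, and at all feasible points where the original ones satisfy CPLD or, more generally, the local error bound.*

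*Proof:* The new residual $\tilde r$ satisfies $\|\tilde r-r\|\le\frac12\|b\|\|r\|^2$. So $\tilde r$ and $r$ have the same zeros in $\Omega$, and local error bounds are preserved. The function $\Phi$ is $C^1$ and vanishes, together with its gradient, at feasible points. So the KKT conditions are unchanged. Now apply Theorem 3.1 with $\theta=\Phi$ at infeasible points and Proposition 2.1(i) at feasible ones. □

Similarly, if $p=0$, the choice $\theta=h$ shows that almost every linear recombination $(I-A)h$ of the equations satisfies REB at all infeasible points.

For right-hand sides, boundedness can be sharpened to an asymptotic formula.

**Theorem 3.2** *Let $c$ be definable and locally Lipschitz, let $f$ be $C^1$, and let $b\notin\mathcal E$, where $\theta\equiv1$. Suppose that Algorithm 2.1, applied with the constraints $c(x)-b\in C$, generates $\rho_k\to\infty$ and $x^k\overset{k\in K}{\to}\bar x$, and that $\rho_k\varepsilon_k\|r_b(\bar x)\|\overset{k\in K}{\to}0$. Then $\bar x$ is stationary and, with $\chi$ and $V$ as in Lemma 3.2,*

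$$y^{k+1}=\rho_k\,r_b(\bar x)+\nabla^2V(b)\,\bar y^k-\nabla(f\circ\chi)(b)+o(1),\qquad k\in K. \tag{18}$$

*Proof:* Since $\|y^{k+1}\|=O(\rho_k)$, (10) gives $\sigma_b(x^k)\to0$, so $\sigma_b(\bar x)=0$. By Theorem 3.1, $\|y^{k+1}\|\le\rho_k\|r_b(\bar x)\|+O(1)$ on $K$. Hence (6) gives $e^k\to0$ on $K$.

We regard the safeguarded multiplier as a perturbation of the right-hand side. Put $b^k=b-\bar y^k/\rho_k\to b$. Then

$$y^{k+1}=\rho_kr_{b^k}(x^k),\qquad G^k=(e^k-\nabla f(x^k))/\rho_k\in D_{b^k}(x^k).$$

Apply (15) at $(b^k,x^k,G^k)$ and multiply by $\rho_k$. Since $\{\rho_kG^k\}_{k\in K}$ converges to $-\nabla f(\bar x)$,

$$y^{k+1}=-\rho_k\nabla V(b^k)-\chi'(b)^T\nabla f(\bar x)+o(1).$$

Finally, (16) and Taylor's formula give $-\rho_k\nabla V(b^k)=\rho_kr_b(\bar x)+\nabla^2V(b)\bar y^k+o(1)$. □

The term $-\nabla(f\circ\chi)(b)$ has the usual meaning of a price. It measures how the objective changes along a branch of stationary points of the infeasibility measure as the right-hand side moves.

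This price can be recovered without knowing $r_b(\bar x)$. Suppose that the hypotheses of Theorem 3.2 hold for the whole sequence, that $\bar x$ is infeasible, and that the safeguard sets $\bar y^k=0$ for large $k$. Then $\rho_{k+1}=\gamma\rho_k$ eventually, and (18) gives

$$\frac{\gamma y^{k+1}-y^{k+2}}{\gamma-1}\to-\nabla(f\circ\chi)(b).$$

The constant in (8) may blow up as $b$ approaches $\mathcal E$. We finish by showing that its worst value over all points is nevertheless locally integrable. The argument is in the spirit of quantitative Sard theory [20].

**Theorem 3.3** *Let $c$ be definable and locally Lipschitz, let $\theta\equiv1$, and put $\bar\kappa(b)=\sup_{x\in\Omega}\kappa_b(x)$. There is a constant $\Gamma$, depending only on $c$ and $\Omega$, such that every axis-parallel cube $Q\subset\mathbb R^q$ of side $\delta>0$ satisfies*

$$\frac1{\delta^q}\int_Q\bar\kappa(b)\,db\le\frac\Gamma\delta. \tag{19}$$

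*Proof:* The function $\bar\kappa$ is definable, hence measurable. Stationary points exist for every $b$, and $\kappa_b$ vanishes at all other points. So we may choose, definably in $(T,b)\in(0,\infty)\times\mathbb R^q$, a stationary point $\chi_T(b)$ with

$$\kappa_b(\chi_T(b))\ge\tfrac12\min\{\bar\kappa(b),T\}.$$

For fixed $T$, the last part of Lemma 3.2 and (17) give $\kappa_b(\chi_T(b))\le\|\chi_T'(b)\|$ for almost every $b$.

By uniform finiteness, there is an integer $N_0$ with the following property. For every $T$, each line parallel to a coordinate axis splits, up to finitely many points, into at most $N_0$ intervals on which all components of $\chi_T$ are $C^1$ and monotone. So the integral of $|\partial(\chi_T)_i/\partial b_j|$ over any line in the $j$-th direction is at most $N_0(u_i-\ell_i)$. By Fubini's theorem,

$$\int_Q\min\{\bar\kappa,T\}\,db\le2\sum_{i,j}\int_Q\Big|\frac{\partial(\chi_T)_i}{\partial b_j}\Big|\,db\le2qN_0\|u-\ell\|_1\,\delta^{q-1}.$$

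Letting $T\to\infty$ proves (19). □

Thus, if $b$ is uniformly distributed in $Q$, then for fixed $\omega$ the right-hand side of (8), maximized over all $\bar x\in\Omega$, has expectation at most $Y+\Gamma(L_f+L_cY+\omega)/\delta$.

## 4 Discussion

The examples below delimit the results. All constraints are equalities, $\bar y^k=0$, and $\Omega=[-1,1]^n$ unless stated otherwise.

### 4.1 CPLD at infeasible points

One might expect the theorem of [7] to extend by requiring CPLD for the shifted constraints $c(x)-\bar r\in C$. It does not. Take $f(x)=x$ and

$$h(x)=(1+x-x^2/2,\ 1-x-x^2/2).$$

Then $\Phi(x)=1+x^4/4$, whose only minimizer is $\bar x=0$, with $\bar r=(1,1)$. Both constraint gradients are nonzero near $0$, so the shifted system satisfies CPLD. For $\rho_1\ge1$, the exact global solutions of the subproblems are $x^k=-\rho_k^{-1/3}$, and

$$z^k=\rho_k^{2/3}(-1,1)-\tfrac12\rho_k^{1/3}(1,1)$$

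is unbounded. Here $L=\|\bar r\|=\sqrt2$ and $\beta=1/\sqrt2$, so $L\beta^2\|\bar r\|=1$. The threshold in Proposition 2.1(ii) is therefore sharp. The example also shows that the exceptional set in Theorem 3.1 is needed at infeasible points.

Conversely, for $h(x)=1+x^2$ the shifted constraint $x^2=0$ violates the error bound at $0$. Yet REB holds, because $x^2\le2|x|(1+x^2)$.

### 4.2 The tolerances and the form of the test

The condition on $\rho_k\varepsilon_k$ is needed at infeasible limits even for linear constraints. For $f\equiv0$, $h(x)=(x+1,x-1)$, and $\varepsilon_k\le1$, the points $x^k=\varepsilon_k/2$ satisfy (6), and $z^k=\frac12\rho_k\varepsilon_k(1,1)$.

With the projected test (3), a restriction of this kind is needed at feasible limits as well. Take $f\equiv0$, $h(x)=x$, $\Omega=[0,1]$, and $x^k=\varepsilon_k=1/k$. The projection in (3) lies in $[0,x^k]$, so (3) holds. The test of Step 2 fails for all large $k$. Hence $\rho_k$ grows geometrically and $y^{k+1}=\rho_k/k\to\infty$, although CPLD holds at $0$. For this reason, [7, Thm. 2.1] should be read with the test (4) used in its proof, or with the tolerances of Remark 2.1.

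### 4.3 Smoothness, definability, and the mean bound

For nonsmooth constraints, the error bound no longer characterizes boundedness, even at feasible points. The semialgebraic function

$$h(x)=\min\{|x_2|,\max\{x_1^2,|x_2|/2\}\}$$

lies between $|x_2|/2$ and $|x_2|$, so the error bound holds. At $x=(t,\frac32t^2)$ with small $t>0$, however, $h=t^2$ and $\sigma=2t^3$. So REB fails at the origin, and Theorem 2.1(b) applies.

In Theorem 3.1, definability cannot be replaced by $C^\infty$ smoothness. Let $h(x)=\int_0^xe^{-1/t^2}\sin^2(1/t)\,dt$. The points $1/(j\pi)$ are stationary for every $b$, and their residuals differ from the residual at $0$. Hence REB fails at $0$ for every $b$.

Finally, the order $1/\delta$ in (19) cannot be improved in general. Let $h(x)=(x_1,x_1x_2)$ and $Q=[0,\delta]^2$ with $\delta<1$. If $0<b_2<b_1\le\delta$, then $\bar x=(b_1,b_2/b_1)$ is an interior feasible point and $\kappa_b(\bar x)=\|\nabla h(\bar x)^{-1}\|\ge1/b_1$. The mean of $\bar\kappa$ over $Q$ is thus at least $1/(2\delta)$.

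## 5 Conclusions

The boundedness theorem for the scaled safeguarded augmented Lagrangian method extends to locally Lipschitz data and to infeasible limit points, once the drift $\rho_kr(\bar x)$ is subtracted. For the normal cone test, with $\varepsilon_k=O(1/\rho_k)$ at infeasible limits, the residual error bound is the exact condition. For definable constraints and almost every right-hand side, it holds everywhere and its constant has a finite local mean. With a smooth objective and slightly smaller tolerances, the diverging estimates then still carry sensitivity information.

These results are asymptotic, and the constant $\Gamma$ is not explicit. It would be useful to estimate $\Gamma$ in terms of the degrees of polynomial constraints, and to test numerically whether the extrapolated multipliers become accurate before large penalty parameters make the subproblems too hard.
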